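# Global Minima by Transferring from Auxiliary Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij and Orabona studied learners that correct a source hypothesis by regularized ERM, with any non-negative $H$-smooth loss, convex or not, and any $\sigma$-strongly convex regularizer of weight $\lambda$. Their guarantees concern the global minimizer and assume $K=H/(\lambda\sigma)\ge1$, the range in which the objective can be non-convex. We ask what it costs to find this minimizer. We prove that mirror descent, started at the source and perturbed by decaying noise, comes within $\varepsilon$ times the source's empirical risk of the global minimum with probability at least $(c\varepsilon)^{K/2}$. This holds for every norm, dimension and training set. Restarts give a fully polynomial randomized approximation scheme for each fixed $K$. No first-order method can lower the exponent $K/2$ by more than $1/2$, and a sublinear exponent would refute the randomized Exponential Time Hypothesis. The analysis also gives a faster algorithm for finding the mode of a Gaussian kernel density estimate.

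## 1 Introduction

A learner often starts from a predictor built for another task. A simple way to use this *source hypothesis* is to keep it fixed and train an additive linear correction on the *target* data. A regularizer keeps the correction small, and the source data are never needed.

Kuzborskij and Orabona (2014) gave a statistical theory of this method, in which a source with small target risk leads to fast rates. Their formulation is general in two ways: the loss has to be smooth but not convex, and the regularizer may be strongly convex with respect to any norm. It thus covers robust regression with bounded losses, as well as entropic regularization of a large pool of predictors.

They regard the training problem as efficiently solvable, which it is for a convex loss. For a general smooth loss, convexity is guaranteed only if $K=H/(\lambda\sigma)\le1$, while their main theorems assume $K\ge1$. So we ask: *can the hypothesis they analyze be computed, and does a good source make it cheaper to compute?*

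**Our contributions.** Let $\hat R^{\rm src}$ be the empirical risk of the source. We show that the global minimum can be approached within $\alpha\le\hat R^{\rm src}$ by
$$\big(C\,\hat R^{\rm src}/\alpha\big)^{K/2}$$
short runs of noisy mirror descent, where $C$ is an absolute constant. The source determines the base and $K$ determines the exponent. The dimension, the sample size and the geometry of the norm do not appear, and we make no distributional assumption.

We complement this with a lower bound of exponent $(\lceil K\rceil-1)/2$ for first-order methods, and a conditional lower bound of exponent $\Omega(K)$ for all algorithms. We also show that the set of global minimizers has dimension at most $K$, and we apply the method to mode finding.

Section 2 reviews earlier work. Sections 3 and 4 introduce the problem and the algorithm. Section 5 states and discusses the results, Section 6 proves them, and Section 7 lists what remains open.

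## 2 Related Work

The theory of hypothesis transfer has concentrated on generalization (Kuzborskij and Orabona, 2014; Aghbalou and Staerman, 2023). Non-convex losses can have a benign landscape under assumptions on the distribution (Mei et al., 2018). Backurs et al. (2017) proved near-quadratic lower bounds for several ERM problems. We study the cost of non-convexity on arbitrary data.

Two approaches to this question are closest to ours. The first enumerates or samples a net of the hypothesis class. Zhang et al. (2015) use random initialization to minimize non-convex Lipschitz losses of norm-bounded linear predictors. Barman (2015) and Brandão and Harrow (2015) use nets for bilinear problems and operator norms. These methods work in non-Euclidean norms, but their cost is exponential in a power of $1/\varepsilon$.

The second approach places a grid on the few concave directions and solves a convex problem in each cell, as Vavasis (1992) did for quadratic programs. For the squared Euclidean regularizer this idea already gives a cost polynomial in $1/\varepsilon$, and we do not claim that case as new. For general regularizers it cannot give a dimension-free exponent (Section 5.2).

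Noisy gradient methods have global guarantees through the mixing of Langevin dynamics (Raginsky et al., 2017), including dimension-free ones in Hilbert space (Muzellec et al., 2022). In the worst case those bounds are exponential in the inverse temperature. Our runs do not mix, and we bound the chance that one short run succeeds.

The proof borrows three ideas. Steering Gaussian noise and paying for the drift in relative entropy goes back to Boué and Dupuis (1998); see also Lehec (2013). Our potential comes from logarithmic regret bounds and regularized dual averaging (Hazan et al., 2007; Xiao, 2010). Guessing the feedback that would lead an online learner to an unknown optimum was used for margin halfspaces by Diakonikolas et al. (2019). The oracle lower bound adapts the hidden-bump argument of Nemirovski and Yudin (1983).

## 3 Definitions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_\star$, and let $\|\cdot\|_2$ be the Euclidean norm. The training set $\{(\mathbf x_i,y_i)\}_{i=1}^m$ is arbitrary subject to $\|\mathbf x_i\|_\star\le1$. We write $\mathrm{KL}$ for relative entropy and $U^\star(\theta)=\sup_{\mathbf w}\{\langle\theta,\mathbf w\rangle-U(\mathbf w)\}$ for the Fenchel conjugate.

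**Smooth function.** A differentiable $g$ is $\Gamma$-smooth if $\|\nabla g(\mathbf w)-\nabla g(\mathbf v)\|_\star\le\Gamma\|\mathbf w-\mathbf v\|$ for all $\mathbf w,\mathbf v$. A loss $\ell$ is $H$-smooth if each $\ell(\cdot,y)$ is $H$-smooth on $\mathbb R$.

**Strongly convex function.** A closed proper $\Omega:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is $\sigma$-strongly convex if for all $\mathbf w,\mathbf v$ and $a\in(0,1)$,
$$\Omega(a\mathbf w+(1-a)\mathbf v)\le a\Omega(\mathbf w)+(1-a)\Omega(\mathbf v)-\tfrac\sigma2a(1-a)\|\mathbf w-\mathbf v\|^2 .$$

## 4 Optimizing from Auxiliary Hypotheses

Fix a source $h^{\rm src}$, possibly a weighted combination of several hypotheses, and put $\ell_i(z)=\ell(z+h^{\rm src}(\mathbf x_i),y_i)$.

**Regularized ERM.** Let $\ell\ge0$ be $H$-smooth, and let $\Omega\ge0$ be $\sigma$-strongly convex with $\Omega(\mathbf 0)=0$. The task is to minimize
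$$F(\mathbf w)=\hat R(\mathbf w)+\lambda\Omega(\mathbf w),\qquad \hat R(\mathbf w)=\frac1m\sum_{i=1}^m\ell_i(\langle\mathbf w,\mathbf x_i\rangle).\tag{1}$$

A minimizer $\mathbf w^\star$ exists because $F$ is closed and coercive. We write $F^\star=F(\mathbf w^\star)$ and $\hat R^{\rm src}=F(\mathbf 0)$, and assume $K=H/(\lambda\sigma)\ge1$.

Relative entropy to a prior $\pi$ on the simplex fits (1): take $\Omega(\mathbf w)=\mathrm{KL}(\pi+\mathbf w\,\|\,\pi)$ and absorb $\pi$ into the source. Joint training of the source weights also fits, after appending the source predictions to $\mathbf x_i$ and rescaling.

The source is itself a rough solution.

**Claim 1.** *We have $\frac H2\|\mathbf w^\star\|^2\le K\lambda\Omega(\mathbf w^\star)\le KF^\star$ and $F^\star\le\hat R^{\rm src}\le(1+K)F^\star$.*

**Proof.** Since $\mathbf 0$ minimizes $\Omega$, we have $\frac\sigma2\|\mathbf w^\star\|^2\le\Omega(\mathbf w^\star)$, which gives the first statement. A non-negative $H$-smooth function satisfies $(\ell_i')^2\le2H\ell_i$, so $\sqrt{\ell_i}$ is $\sqrt{H/2}$-Lipschitz. The triangle and Cauchy–Schwarz inequalities then give
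$$\sqrt{\hat R^{\rm src}}\le\sqrt{\hat R(\mathbf w^\star)}+\sqrt{K\lambda\Omega(\mathbf w^\star)}\le\sqrt{(1+K)F^\star}.\qquad\blacksquare$$

We improve on the source as follows.

**Mirror Descent with Decaying Noise.** Given $\varepsilon\in(0,1]$ and a scale $D>0$, set
$$\Lambda=8+\log\frac1\varepsilon,\quad \eta=\frac1{2K+9\Lambda},\quad T=\Big\lceil\frac{2\Lambda}{\log(1+\eta)}\Big\rceil,\quad s_t^2=\frac{\eta D}{K(1+\eta)^t}.$$
Start from $\theta_0=\mathbf 0$. For $t<T$, draw independent standard normals $\xi_{t,i}$ and compute
$$\mathbf w_t=\arg\max_{\mathbf w}\{\langle\theta_t,\mathbf w\rangle-\lambda\Omega(\mathbf w)\},$$
$$(1+\eta)\,\theta_{t+1}=\theta_t-\eta\nabla\hat R(\mathbf w_t)+s_t\sqrt{\frac Hm}\sum_{i=1}^m\xi_{t,i}\,\mathbf x_i .$$
Return the iterate with the smallest value of $F$.

The first iterate $\mathbf w_0=\mathbf 0$ is the source. The noise amounts to perturbing the derivative of the loss at each example. A step costs one pass over the data and one mirror step, and a run has $T=O\big((K+\log\frac1\varepsilon)\log\frac e\varepsilon\big)$ steps. We assume exact real arithmetic.

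## 5 Main Results

The first theorem bounds the chance that a run finds a globally good point.

**Theorem 2.** *Let $D\ge F^\star$, for instance $D=\hat R^{\rm src}$. With probability at least $\frac12(e^{-8}\varepsilon)^{K/2}$, one run returns $\mathbf w$ with*
$$F(\mathbf w)\le F^\star+\varepsilon D .$$
*Consequently, for an absolute constant $C$, restarts using $(C/\varepsilon)^{K/2}\log^2(e/\varepsilon)$ steps in total find $\mathbf w$ with $F(\mathbf w)\le(1+\varepsilon)F^\star$, with probability at least $0.99$.*

Next we show that the exponent is essentially the right one. A *first-order method of precision $\delta$* knows everything except the labels. It may query any $\mathbf w$, and receives $\hat R(\mathbf w)$ and $\nabla\hat R(\mathbf w)$, each with error at most $\delta$.

**Theorem 3.** *Let $k\ge1$ be an integer and $K>k$. There is $c=c(k,K)>0$ such that the following holds for all $\varepsilon\in(0,c)$ and all $\delta>0$. Suppose a randomized first-order method of precision $\delta$ finds $\mathbf w$ with $F(\mathbf w)\le(1+\varepsilon)F^\star$, with probability at least $1/2$, on every instance with parameter $K$. Then it makes at least $c\,\varepsilon^{-k/2}$ queries in the worst case.*

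The precision may be arbitrarily fine, and the bound does not depend on it. An algorithm that reads its whole input does not escape a linear exponent either. The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT has no randomized algorithm with running time subexponential in the number of variables.

**Theorem 4.** *Let the $\ell_i$ be given explicitly as piecewise quadratic functions, and let $N$ be the input length. Under randomized ETH, no algorithm finds a $(1+\varepsilon)$-approximate minimizer of (1) in time $\phi(K)\,(N/\varepsilon)^{o(K)}$, for any computable $\phi$.*

Both lower bounds hold already for $\Omega=\frac12\|\cdot\|_2^2$.

### 5.1 Implications

***When the source is good.*** Suppose we want optimization error $1/m$, the scale of a fast statistical rate. If $\hat R^{\rm src}=O(1/m)$, then $2^{O(K)}$ runs suffice, whatever $m$ is. The output satisfies $F(\mathbf w)\le\hat R^{\rm src}$, so it lies in the hypothesis class that Kuzborskij and Orabona use in their generalization analysis.

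***When the source is poor.*** If $\hat R^{\rm src}$ is of order one, the same accuracy takes $2^{O(K)}m^{K/2}$ runs. This is still polynomial for fixed $K$.

***When the regularization weakens.*** For $K\le1$ the problem is convex. As soon as $K>1$, first-order methods need order $\varepsilon^{-1/2}$ queries. In general, the optimal exponent of $1/\varepsilon$ lies between $(\lceil K\rceil-1)/2$ and $K/2$. These bounds meet whenever $K$ decreases to an integer.

***The set of solutions.*** The exponent is that of a grid search with mesh $\sqrt\varepsilon$ in dimension $K$. The next statement makes this reading precise.

**Corollary 5.** *The set of global minimizers of (1) has upper box-counting dimension at most $K$. For every integer $K$, some instance attains this bound.*

### 5.2 Comparison to Searching the Concave Directions

For $\Omega=\frac12\|\cdot\|_2^2$, the matrix $\frac1m\sum_i\mathbf x_i\mathbf x_i^\top$ has fewer than $K$ eigenvalues above $1/K$. Fixing the corresponding coordinates of $\mathbf w$ makes $F$ convex. For other regularizers the concave directions move with $\mathbf w$, and no bounded number of linear constraints removes them.

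For example, take the rows of a Hadamard matrix as inputs, the entropic regularizer with $\lambda=1$, and a loss equal to $K(1-z^2/2)$ on $[-1,1]$. On the simplex the objective is $K-\frac K2\|\mathbf w\|_2^2+\mathrm{KL}(\mathbf w\|\pi)$. By Garnaev and Gluskin (1984), every subspace of codimension $k<d$ contains $\mathbf v\ne\mathbf 0$ with
$$\|\mathbf v\|_2^2\ge c\min\{1,\log(ed/k)/k\}\,\|\mathbf v\|_1^2,$$
where $c$ is absolute. Count $\sum_jv_j=0$ among the constraints. At $\mathbf w=|\mathbf v|/\|\mathbf v\|_1$, the second derivative along $\mathbf v$ is $\|\mathbf v\|_1^2-K\|\mathbf v\|_2^2$.

Hence, for fixed $K>1/c$, one must fix $\Omega(\log d)$ linear functionals to make every slice convex. The resulting grid has size $d^{\,\Omega(\log(1/\varepsilon))}$. The number of runs in Theorem 2 does not depend on $d$.

### 5.3 Finding the Mode of a Kernel Density Estimate

Consider $p(\mathbf z)=\sum_{j=1}^n\pi_j\exp(-\|\mathbf z-\mu_j\|_2^2/2)$, with centers $\mu_j\in\mathbb R^d$ and positive weights summing to one. Lee et al. (2021) approximate its mode in high dimension, and Luo et al. (2023) extend their method to other kernels. The running time of Lee et al. contains the term $(\log n)^{O(\log^3n)}$ for constant $\varepsilon$, and its exponent grows polynomially in $1/\varepsilon$.

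**Corollary 6.** *Let $\varepsilon\in(0,1/2]$ and $L=\log(2n/\varepsilon)$. With probability at least $0.99$, a point with $p(\mathbf z)\ge(1-\varepsilon)\max p$ can be found in time $d\,(L/\varepsilon)^{O(L)}$.*

For constant $\varepsilon$ this is $d\,n^{O(\log\log n)}$. It remains quasi-polynomial for $\varepsilon=1/\mathrm{poly}(n)$.

## 6 Technical Results and Proofs

We first prove a hitting bound for a wider class of objectives. Suppose the noise were biased toward the predictions of $\mathbf w^\star$, just enough to cancel the concavity of the loss. The algorithm would then be solving a strongly convex problem, where regret is logarithmic. Because $\mathbf w^\star$ is a *global* minimizer, this regret also bounds the relative entropy between the biased and the true noise. A logarithmic relative entropy yields a polynomial probability of success.

### 6.1 A Dimension-Free Hitting Bound

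We use two standard facts, both valid in any norm.

**Lemma 7** (Kakade et al., 2012; Nesterov, 2018, Theorem 2.1.5).

*(i) If $U$ is 1-strongly convex, then $U^\star$ is finite and differentiable, $\nabla U^\star(\theta)$ attains the supremum defining $U^\star(\theta)$, and*
$$U^\star(\theta+\Delta)\le U^\star(\theta)+\langle\Delta,\nabla U^\star(\theta)\rangle+\tfrac12\|\Delta\|_\star^2 .$$

*(ii) If $g$ is convex and $\Gamma$-smooth on $\mathbb R^d$, then*
$$g(\mathbf v)-g(\mathbf w)-\langle\nabla g(\mathbf w),\mathbf v-\mathbf w\rangle\ge\tfrac1{2\Gamma}\|\nabla g(\mathbf v)-\nabla g(\mathbf w)\|_\star^2 .$$

In this subsection $F=f+U$, where $f$ is differentiable and $U$ is 1-strongly convex. Let $\mathbf w^\star$ minimize $F$ and $\mathbf w_0$ minimize $U$. We assume that a matrix $\mathbf A$ and numbers $K\ge1$ and $\Gamma,D>0$ satisfy:

- **(A1)** $g(\mathbf w)=f(\mathbf w)+\frac12\|\mathbf A\mathbf w\|_2^2$ is convex and $\Gamma$-smooth.
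- **(A2)** $\mathbb E\,U^\star(\theta+s\mathbf A^\top\xi)\le U^\star(\theta)+Ks^2/2$ for all $\theta$ and $s$, where $\xi$ is a standard normal vector.
- **(A3)** $U(\mathbf w^\star)-U(\mathbf w_0)\le D$ and $F(\mathbf w_0)-F^\star+\frac12\|\mathbf A(\mathbf w_0-\mathbf w^\star)\|_2^2\le\Gamma D$.

Put $\gamma_t=K(1+\eta)^t/D$ and $s_t^2=\eta/\gamma_t$, and consider the iteration
$$\theta_0=\mathbf 0,\qquad\mathbf w_t=\nabla U^\star(\theta_t),\qquad(1+\eta)\theta_{t+1}=\theta_t-\eta\nabla f(\mathbf w_t)+s_t\mathbf A^\top\xi_t .\tag{2}$$
Let $Q$ be the law under which $\xi_0,\dots,\xi_{T-1}$ are independent standard normal vectors. We call $\tau\le T$ a stopping time if the event $\{t<\tau\}$ is determined by $\xi_0,\dots,\xi_{t-1}$.

**Lemma 8.** *Let $0<\eta\le\min\{1,1/\Gamma\}$. For every $T$ and every stopping time $\tau\le T$, there is a law $P$ of the noise such that*
$$\mathrm{KL}(P\|Q)=\mathbb E_P\sum_{t<\tau}\frac{\eta\gamma_t}2\|\mathbf A(\mathbf w_t-\mathbf w^\star)\|_2^2,\tag{3}$$
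$$\mathrm{KL}(P\|Q)+\mathbb E_P\sum_{t<\tau}\eta\gamma_t\big(F(\mathbf w_t)-F^\star\big)\le3K+\frac K2\eta(1+\eta)\,\mathbb E_P\tau .\tag{4}$$

**Proof.** Under $P$, let
$$\xi_t=\zeta_t+\mathbf 1\{t<\tau\}\,\frac\eta{s_t}\mathbf A(\mathbf w^\star-\mathbf w_t),$$
with independent standard normal $\zeta_t$. Since $\eta^2/s_t^2=\eta\gamma_t$, the chain rule for relative entropy gives (3).

By optimality, $\theta^\star=-\nabla f(\mathbf w^\star)$ is a subgradient of $U$ at $\mathbf w^\star$. Define the non-negative functions
$$\begin{aligned}
V(\theta)&=\max_{\mathbf w}\{\langle\theta,\mathbf w-\mathbf w^\star\rangle-U(\mathbf w)+U(\mathbf w^\star)\},\\
B_U(\mathbf w)&=U(\mathbf w)-U(\mathbf w^\star)-\langle\theta^\star,\mathbf w-\mathbf w^\star\rangle,\\
B_g(\mathbf w)&=g(\mathbf w)-g(\mathbf w^\star)-\langle\nabla g(\mathbf w^\star),\mathbf w-\mathbf w^\star\rangle .
\end{aligned}$$
The function $V$ differs from $U^\star$ by an affine function, and
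$$B_U(\mathbf w)+B_g(\mathbf w)=F(\mathbf w)-F^\star+\tfrac12\|\mathbf A(\mathbf w-\mathbf w^\star)\|_2^2 .\tag{5}$$

Fix $t<\tau$, and let $\mathbb E_t$ denote expectation under $P$ given the past. Put $\Delta_t=\nabla g(\mathbf w_t)-\nabla g(\mathbf w^\star)$. Substituting $\xi_t$ into (2) gives
$$(1+\eta)\theta_{t+1}=\tilde\theta+\eta\theta^\star,\qquad\tilde\theta=\theta_t-\eta\Delta_t+s_t\mathbf A^\top\zeta_t .$$
The maximum in $V(\theta_{t+1})$ is attained at $\mathbf w_{t+1}$, so
$$\begin{aligned}(1+\eta)V(\theta_{t+1})&=\langle\tilde\theta+\eta\theta^\star,\mathbf w_{t+1}-\mathbf w^\star\rangle-(1+\eta)\big(U(\mathbf w_{t+1})-U(\mathbf w^\star)\big)\\&\le V(\tilde\theta)-\eta B_U(\mathbf w_{t+1}).\end{aligned}$$
By (A2) and Lemma 7(i),
$$\mathbb E_tV(\tilde\theta)\le V(\theta_t)-\eta\langle\Delta_t,\mathbf w_t-\mathbf w^\star\rangle+\frac{\eta^2}2\|\Delta_t\|_\star^2+\frac{K\eta}{2\gamma_t}.$$
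By Lemma 7(ii), $\langle\Delta_t,\mathbf w_t-\mathbf w^\star\rangle\ge B_g(\mathbf w_t)+\frac1{2\Gamma}\|\Delta_t\|_\star^2$. Since $\eta\le1/\Gamma$, these three inequalities combine to
$$\mathbb E_t\big[(1+\eta)V(\theta_{t+1})+\eta B_U(\mathbf w_{t+1})\big]\le V(\theta_t)-\eta B_g(\mathbf w_t)+\frac{K\eta}{2\gamma_t}.$$

Define the potential $\Phi_t=\gamma_t\big[(1+\eta)V(\theta_t)+\eta B_U(\mathbf w_t)\big]\ge0$. Multiplying the last display by $\gamma_{t+1}=(1+\eta)\gamma_t$ and using $B_g\ge0$, we obtain
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\gamma_t\big(B_U(\mathbf w_t)+B_g(\mathbf w_t)\big)+\frac K2\eta(1+\eta).$$
By (A3) and (5), $V(\mathbf 0)\le D$ and $\eta B_U(\mathbf w_0)\le D$, so $\Phi_0\le3K$. Sum over $t<\tau$, take expectations, and drop $\Phi_\tau\ge0$. Together with (3) and (5), this gives (4). $\blacksquare$

**Theorem 9.** *Assume (A1)–(A3) and let $\varepsilon\in(0,1]$. Set $\Lambda=8+\log(1/\varepsilon)$, $\eta=1/(\Gamma+9\Lambda)$ and $T=\lceil2\Lambda/\log(1+\eta)\rceil$. Then*
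$$Q\Big(\min_{t<T}F(\mathbf w_t)\le F^\star+\varepsilon D\Big)\ge\tfrac12e^{-K\Lambda/2}.$$

**Proof.** Let $\tau$ be the first $t<T$ with $F(\mathbf w_t)\le F^\star+\varepsilon D$, and let $\tau=T$ if there is none. Put $Y=\varepsilon(1+\eta)^\tau$. We express both sides of (4) through $Y$.

Since $\eta\gamma_t=\gamma_{t+1}-\gamma_t$,
$$\sum_{t<\tau}\eta\gamma_t\big(F(\mathbf w_t)-F^\star\big)\ge\varepsilon D(\gamma_\tau-\gamma_0)=K(Y-\varepsilon)\ge K(Y-1).$$
Next, $\log(1+\eta)\ge\eta/(1+\eta)$ and $0\le\log(Y/\varepsilon)\le3\Lambda$. Using also $(1+\eta)^2\le1+3\eta$ and $9\eta\Lambda\le1$, we get
$$\eta(1+\eta)\tau\le(1+\eta)^2\log\frac Y\varepsilon\le\log\frac Y\varepsilon+1\le Y+\log\frac1\varepsilon .$$
Therefore (4) implies
$$\mathrm{KL}(P\|Q)+\frac K2\mathbb E_PY\le4K+\frac K2\log\frac1\varepsilon=\frac{K\Lambda}2 .$$
A change of measure and Jensen's inequality give
$$\mathbb E_Qe^{-KY/2}=\mathbb E_P\exp\Big(-\frac{KY}2-\log\frac{dP}{dQ}\Big)\ge e^{-K\Lambda/2}.$$
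On the event $\tau=T$ we have $Y\ge\varepsilon e^{2\Lambda}\ge e^\Lambda\ge\Lambda+2$. Hence
$$e^{-K\Lambda/2}\le Q(\tau<T)+e^{-K}e^{-K\Lambda/2},$$
and $K\ge1$ completes the proof. $\blacksquare$

### 6.2 Flat Objectives and Hidden Bumps

In the lower bounds the source is zero, $\lambda=1$ and $\Omega=\frac12\|\cdot\|_2^2$, so that $K=H$. We spend most of the allowed curvature on cancelling the regularizer. Define
$$q(z)=\begin{cases}1-z^2/2,&|z|\le1,\\ \max\{2-|z|,0\}^2/2,&|z|>1.\end{cases}$$
This function is non-negative and 1-smooth, and $q(z)\ge1-z^2/2$ everywhere. So whenever $\frac1m\sum_i\mathbf x_i\mathbf x_i^\top=\mathbf I/\nu$,
$$F_0(\mathbf w):=\frac1m\sum_i\nu\,q(\langle\mathbf w,\mathbf x_i\rangle)+\frac12\|\mathbf w\|_2^2\ge\nu,\tag{6}$$
with equality if $|\langle\mathbf w,\mathbf x_i\rangle|\le1$ for all $i$. The next lemma builds a localized dip out of functions of linear predictions.

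**Lemma 10.** *For each $k$ there is a smooth $\rho:\mathbb R\to\mathbb R$, with $\rho(0)=1$ and with $\rho$ and $\rho''$ bounded, that has the following property. For every $\delta>0$ there are unit vectors $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^k$ with $\frac1m\sum_i\mathbf x_i\mathbf x_i^\top=\mathbf I/k$, such that $\psi_m(\mathbf u)=\frac1m\sum_i\rho(\langle\mathbf u,\mathbf x_i\rangle)$ satisfies*
$$|\psi_m(\mathbf u)|\le\delta\quad\text{and}\quad\|\nabla\psi_m(\mathbf u)\|_2\le\delta\qquad\text{whenever }\|\mathbf u\|_2\ge1 .$$

**Proof.** Take a radial $C^\infty$ function $\psi$ supported in the unit ball, with $\psi(\mathbf 0)=1$. Its Fourier transform $\hat\psi$ is radial and rapidly decreasing. Fourier inversion in polar coordinates gives $\psi(\mathbf u)=\mathbb E\,\rho(\langle\mathbf u,\mathbf x\rangle)$, where $\mathbf x$ is uniform on the sphere and
$$\rho(z)=c_k\int_0^\infty\hat\psi(s)\,s^{k-1}\cos(sz)\,ds$$
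for a normalizing constant $c_k$. Thus $\rho(0)=1$ and all derivatives of $\rho$ are bounded.

By the Riemann–Lebesgue lemma, $\rho$ and $\rho'$ vanish at infinity, so they are uniform limits of step functions. Slabs form a VC class. Hence the empirical means of $\rho(\langle\mathbf u,\mathbf x\rangle)$ and $\rho'(\langle\mathbf u,\mathbf x\rangle)\mathbf x$ converge almost surely to $\psi(\mathbf u)$ and $\nabla\psi(\mathbf u)$, uniformly over $\mathbf u\in\mathbb R^k$.

Let the $\mathbf x_i$ be the rows of sufficiently many independent Haar orthogonal matrices, and apply this convergence to each row index separately. The second-moment identity then holds exactly. $\blacksquare$

### 6.3 Proofs of Main Results

**Proof of Theorem 2.** Take $f=\hat R$ and $U=\lambda\Omega$, and rescale the norm to $\sqrt{\lambda\sigma}\,\|\cdot\|$, so that $U$ is 1-strongly convex. Let $\mathbf A$ have rows $\mathbf a_i=\sqrt{H/m}\,\mathbf x_i$. In the rescaled dual norm, each row has squared length at most $K/m$.

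Each function $\ell_i(z)+Hz^2/2$ is convex and $2H$-smooth, so (A1) holds with $\Gamma=2K$. By Lemma 7(i), for a scalar standard normal $\xi_i$ and every $\theta$,
$$\mathbb E\,U^\star(\theta+s\xi_i\mathbf a_i)\le U^\star(\theta)+\frac{Ks^2}{2m}.$$
Adding the rows one at a time gives (A2). Finally, $\mathbf w_0=\mathbf 0$, and Claim 1 gives
$$U(\mathbf w^\star)\le D,\qquad F(\mathbf 0)-F^\star\le KD,\qquad\tfrac12\|\mathbf A\mathbf w^\star\|_2^2\le KD,$$
which is (A3). Iteration (2) is now the algorithm of Section 4, so Theorem 9 proves the first statement.

For the second, return $\mathbf 0$ if $\hat R^{\rm src}=0$. Otherwise, by Claim 1, one of the scales $D=2^{-j}\hat R^{\rm src}$ with $0\le j\le\log_2(1+K)$ lies in $[F^\star,2F^\star]$. At each scale make $\lceil10(2e^8/\varepsilon)^{K/2}\rceil$ runs with parameter $\varepsilon/2$, and keep the best output. The failure probability is at most $e^{-5}$. Factors polynomial in $K$ are absorbed into $C^{K/2}$. $\blacksquare$

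**Proof of Theorem 3.** We may assume $\delta\le1/2$. Take $\rho$ and the $\mathbf x_i$ from Lemma 10, and define $a$ and $r$ by
$$a=\frac{\min\{1,K-k\}}{\max\{\|\rho\|_\infty,\|\rho''\|_\infty\}}\le1,\qquad ar^2=2(k+1)\varepsilon .$$
For small $\varepsilon$ we have $r\le1$, and the loss
$$\ell(z,y)=k\,q(z)+1-ar^2\rho\big((z-y)/r\big)$$
is non-negative and $K$-smooth.

Let $\mathcal C$ be a maximal $2r$-separated subset of the unit ball, so that $|\mathcal C|\ge(2r)^{-k}$. For $\mathbf c\in\mathcal C$, use the labels $y_i=\langle\mathbf c,\mathbf x_i\rangle$. The objective becomes
$$F(\mathbf w)=F_0(\mathbf w)+1-ar^2\psi_m\big((\mathbf w-\mathbf c)/r\big).$$
By (6), $F(\mathbf c)=(k+1)(1-2\varepsilon)$, whereas $F(\mathbf w)\ge(k+1)(1-\varepsilon)$ if $\|\mathbf w-\mathbf c\|_2\ge r$. So every $(1+\varepsilon)$-approximate minimizer lies in the open ball of radius $r$ around $\mathbf c$. Outside that ball, the oracle may answer as if the term $\psi_m$ were absent.

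Fix the method's random seed and run it against these bump-free answers, which do not depend on $\mathbf c$. The balls are disjoint, so its $M$ queries and its output meet at most $M+1$ of them. For every other $\mathbf c$, the true run is identical to this one and fails. Averaging over $\mathbf c$ and the seed gives $M+1\ge\frac12(2r)^{-k}$, which is of order $\varepsilon^{-k/2}$. $\blacksquare$

**Proof of Theorem 4.** Under ETH, $k$-Clique on $n$ vertices cannot be solved in time $\phi(k)n^{o(k)}$ (Chen et al., 2006). The same reduction gives the randomized version. Let the graph have vertices $0,\dots,n-1$ and edge set $E\neq\emptyset$.

Write $\mathbf w=(\mathbf u,\mathbf v)\in\mathbb R^{2k}$. Use the $m=2k+2k^2$ inputs whose predictions are $u_a$, $v_b$ and $(u_a\pm v_b)/2$, for $1\le a,b\le k$. They have norm at most one, and (6) holds with $\nu=4k(k+1)/(k+2)\le4k$. Let $r=n^{-2}$ and
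$$\chi(s)=\begin{cases}s^2/2,&0\le s\le1/8,\\ 1/64-\max\{1/4-s,0\}^2/2,&s>1/8.\end{cases}$$
For a nonempty $Z\subset\mathbb Z$, the function $z\mapsto\chi(\mathrm{dist}(z,Z))$ is 1-smooth and piecewise quadratic.

Give every example the loss $\nu q$. For each row of the table, add the penalty $r^2\chi(\mathrm{dist}(z/r,Z))$ to the example whose prediction determines $z$. The indices $i,j$ range over the vertices.

| $z$ | $Z$ |
|---|---|
| $u_a$ | $\{ni\}$ |
| $v_b$ | $\{j\}$ |
| $u_a+v_a$ | $\{ni+i\}$ |
| $u_a+v_b$, $a\ne b$ | $\{ni+j:\{i,j\}\in E\}$ |

All losses are non-negative and $K$-smooth with $K=4k+4$. A clique $i_1,\dots,i_k$ gives $F=\nu$ at $u_a=rni_a$, $v_b=ri_b$.

Conversely, suppose $F(\mathbf w)<\nu+r^2/(64m)$. Then every distance is below $1/4$. Round $u_a/r$ to $ni_a$ and $v_b/r$ to $j_b$. The integer $ni_a+j_b$ is within $3/4$ of the corresponding set $Z$, so it belongs to $Z$. Thus $j_a=i_a$, and the $i_a$ form a clique.

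A $(1+\varepsilon)$-approximation with $\varepsilon=r^2/(128m\nu)$ therefore decides $k$-Clique. Since $N/\varepsilon$ is polynomial in $n$ and $k$, and $K=O(k)$, the theorem follows. $\blacksquare$

**Proof of Corollary 5.** If $\hat R^{\rm src}=0$, the only minimizer is $\mathbf 0$. Otherwise use the setting of the proof of Theorem 2 with $D=\hat R^{\rm src}$ and a fixed $\eta\le1/(2K)$. The law $Q$ does not depend on which minimizer is called $\mathbf w^\star$.

Apply Lemma 8 with $\tau\equiv T$, and put
$$J=3K+\tfrac K2\eta(1+\eta)T,\qquad r^2=\frac{2J^2}{\gamma_T-\gamma_0}.$$
Let $\bar{\mathbf w}$ be the average of $\mathbf w_0,\dots,\mathbf w_{T-1}$ with weights proportional to $\gamma_t$. By (3), (4) and the inequalities of Jensen and Markov, the event $\mathcal E=\{\|\mathbf A(\bar{\mathbf w}-\mathbf w^\star)\|_2\le r\}$ has $P(\mathcal E)\ge1-1/J$. Data processing gives $P(\mathcal E)\log(1/Q(\mathcal E))\le J+\log2$. Since $J\ge3$, it follows that $Q(\mathcal E)\ge e^{-J-3}$.

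Hence at most $e^{J+3}$ minimizers are pairwise more than $2r$ apart in $\|\mathbf A\cdot\|_2$. The same bound holds in the rescaled norm, because for two minimizers (5) gives
$$\tfrac12\|\mathbf w-\mathbf w^\star\|^2\le B_U(\mathbf w)\le\tfrac12\|\mathbf A(\mathbf w-\mathbf w^\star)\|_2^2 .$$
As $T\to\infty$, the radii tend to zero with bounded consecutive ratios, and $J/\log(1/r)\to K\eta(1+\eta)/\log(1+\eta)$. Letting $\eta\to0$ proves the bound.

For equality, take (6) with $\nu=K$ and the standard basis of $\mathbb R^K$ as inputs. Every point of $[-1,1]^K$ is then a minimizer. $\blacksquare$

**Proof of Corollary 6.** We have $\max p\ge\max_j\pi_j\ge1/n$. The centers farther than $\sqrt{2L}$ from a mode contribute at most $e^{-L}\le\frac\varepsilon2\max p$ there. In particular, some center lies within $\sqrt{2L}$ of the mode.

Try each center in this role. Move it to the origin, and discard all centers outside the ball of radius $R=2\sqrt{2L}$. For the right choice, the truncated sum has maximum at least $(1-\varepsilon/2)\max p$. Let $\bar p$ be this sum with its weights renormalized to $\bar\pi$.

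Let $\mathbf A$ have the remaining centers as columns. Put $U(\mathbf w)=\mathrm{KL}(\mathbf w\|\bar\pi)$ on the simplex, which is 1-strongly convex in $\|\cdot\|_1$, and put
$$f(\mathbf w)=\tfrac12\sum_jw_j\|\mu_j\|_2^2-\tfrac12\|\mathbf A\mathbf w\|_2^2 .$$
The Gibbs variational formula reads
$$-\log\bar p(\mathbf z)=\min_{\mathbf w}\big\{F(\mathbf w)+\tfrac12\|\mathbf z-\mathbf A\mathbf w\|_2^2\big\}.$$
Thus $F^\star=-\log\max\bar p$ and $-\log\bar p(\mathbf A\mathbf w)\le F(\mathbf w)$.

We verify the assumptions with $K=R^2$, $D=R^2/2$ and $\Gamma=5$. The function $g$ is linear, so (A1) holds. The Laplacian of $\xi\mapsto U^\star(\theta+\mathbf A^\top\xi)$ is the trace of the covariance of a distribution on the centers. It is therefore at most $R^2$, and the heat equation gives (A2). On the simplex, $0\le f\le D$ and $\|\mathbf A\mathbf w\|_2\le R$. Hence $0\le U(\mathbf w^\star)\le F^\star\le F(\bar\pi)\le D$, and (A3) follows.

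Apply Theorem 9 with accuracy parameter $\varepsilon/R^2$. With probability at least $0.99$, one of $O\big((8e^8L/\varepsilon)^{4L}\big)$ runs visits $\mathbf w$ with $F(\mathbf w)\le F^\star+\varepsilon/2$. For this point,
$$p(\mathbf A\mathbf w)\ge e^{-\varepsilon/2}(1-\varepsilon/2)\max p\ge(1-\varepsilon)\max p .$$
Return the best point visited. Each step takes $O(nd)$ operations and $n\le e^L$, which gives the stated time. $\blacksquare$

## 7 Conclusions

Two quantities control the statistical bounds for hypothesis transfer: the risk of the source and the ratio $K=H/(\lambda\sigma)$. We have shown that they also control the cost of training with a non-convex smooth loss. In every norm, restarted noisy mirror descent reaches accuracy $\alpha$ in $(C\hat R^{\rm src}/\alpha)^{K/2}$ runs, and no first-order method improves this exponent by more than $1/2$.

Two questions remain open. We do not know whether the optimal exponent jumps only at integer values of $K$, or whether non-Euclidean regularizers produce intermediate values. Also, our hard losses vary on the scale $\sqrt\varepsilon$, so a fixed loss with bounded higher derivatives may admit a better dependence on the accuracy.
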